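# Computing the Maximum Likelihood Estimate of a Two-component Gaussian Mixture by EM: a Threshold at $n=d^{4/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees that EM converges to the maximum likelihood estimate of a symmetric two-component Gaussian mixture in $d$ dimensions require the centers to be separated. We find the sample size at which this requirement disappears. If $n/d^{4/3}\to\infty$, then with probability tending to one the likelihood has a single local maximum up to sign, and EM converges to it from almost every starting point. The signal-to-noise ratio may be arbitrary, including zero, as long as it is not asymptotic to the detection threshold $(d/n)^{1/4}$. The condition on $n$ cannot be weakened to $n\ge Kd^{4/3}$ for any constant $K$: at that sample size, spurious local maxima occur with probability bounded away from zero. Above the detection threshold, $n\gg d\log^2d$ is enough.

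## 1. Introduction

The EM algorithm [9] is meant to compute a maximum likelihood estimate (MLE). As an ascent method, it can be relied upon to do so only when the likelihood has no spurious local maxima. We ask when this is the case for the mixture $\frac12N(\theta^*,\sigma^2I_d)+\frac12N(-\theta^*,\sigma^2I_d)$, whose signal-to-noise ratio is $s=\|\theta^*\|/\sigma$.

Balakrishnan, Wainwright and Yu [5] analyzed EM in a ball around $\theta^*$. Klusowski and Brinda [12] enlarged this basin by means of Stein's lemma, and showed that random restarts reach it when $s\gtrsim\sqrt{d\log d}$. The population iterates converge from anywhere off a hyperplane [8, 21]. For fixed $s>0$ and $n\gtrsim d\log d$, the sample likelihood inherits the population landscape on a bounded set [16]. Wu and Zhou [20] proved that EM from a small random start converges to the MLE when $s$ is bounded and $s\ge C(d\log^3n/n)^{1/4}$. For weaker signals, the iterates are known to reach a neighborhood of the truth [10, 20], but those results do not say whether EM maximizes the likelihood.

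We show that it does once $n\gg d^{4/3}$, and that this scale is sharp. There is a simple heuristic for the exponent. When $\theta^*=0$, the log likelihood near the origin is a quadratic form in the sample covariance, less a quartic term. Neighboring top eigenvectors differ in log likelihood by about $d^{1/3}$. The sample kurtosis along each of them contributes a fluctuation of about $d/\sqrt n$. These balance at $n=d^{4/3}$.

Our proof of uniqueness counts local maxima by the Kac–Rice formula. For isotropic Gaussian fields, Fyodorov and Nadal [11] expressed such a count through the law of a largest eigenvalue and found a transition on the Tracy–Widom scale; see also [3]. For empirical risks, the count has been computed to exponential order [15, 18]. We need it to within a factor $1+o(1)$, and we obtain this by comparison with an eigenvector problem whose number of solutions is known. The proof of non-uniqueness is constructive. It combines test vectors for bidiagonal models, as in [13], with the incremental optimization idea of [17, 19].

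Section 2 sets up the iterates. Section 3 contains the main results, and Section 4 gives their consequences for initialization. The longer proofs are in the Appendix (Section 5).

## 2. EM iterates

Take $\sigma$ to be known, and rescale so that $\sigma=1$. Let $Y$ be the $n\times d$ matrix whose rows are the observations $y_i$. Up to a constant, the log likelihood is
$$F(\theta)=\sum_i\log\cosh\langle y_i,\theta\rangle-\tfrac n2\|\theta\|^2 .$$
Scalar functions act on vectors coordinatewise. For $\theta=ru$ with $\|u\|=1$, we write
$$g=Yu,\qquad h=rg,\qquad t=\tanh h,\qquad W=\operatorname{diag}(w_i),\quad w_i=1-t_i^2 .$$
The EM operator and its Jacobian are
$$M_n(\theta)=\tfrac1nY^\top t=\theta+\tfrac1n\nabla F(\theta),\qquad J_n(\theta)=\tfrac1nY^\top WY .$$
Their expectations are $M$ and $J$, and $\Sigma_n=Y^\top Y/n$.

Call a fixed point of $M_n$ *stable* if $J_n(\theta)\preceq I$. Every local maximum of $F$ is a stable fixed point. Call the likelihood *unimodal* if there are exactly two stable fixed points. They are then $\pm\hat\theta$, where $\hat\theta$ is the MLE.

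**Lemma 1.** *Let $n\ge d$. Almost surely, the MLE is unique up to sign, and the EM iterates converge to a stable fixed point from Lebesgue-almost every start.*

*Proof.* The function $Y\mapsto\max F$ is convex, hence differentiable almost everywhere. Each maximizer supplies the subgradient $\tanh(Y\theta)\theta^\top$, which determines $\pm\theta$ when $Y$ has full rank.

Since $F+\frac n2\|\theta\|^2$ is convex,
$$F(M_n(\theta))-F(\theta)\ge\tfrac12\|\nabla F(\theta)\|\,\|M_n(\theta)-\theta\|.$$
Bounded gradient iterates with this property converge when $F$ is analytic [1, Theorem 3.2]. For a $C^1$ map with everywhere invertible Jacobian, the starts that converge to a fixed point having an eigenvalue of modulus above one form a null set [14, Theorem 2]. This applies because $J_n\succ0$. ∎

All limits are along sequences with $d\to\infty$, on which $n$ and $\theta^*$ may vary. "With high probability" (w.h.p.) means with probability tending to one. We set
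$$m=d-1,\qquad \varepsilon=\sqrt{m/n},\qquad \tau=d^{4/3}/n,\qquad \Delta=\sqrt n\,d^{-1/6}.$$
Error terms for vectors and matrices refer to the Euclidean and operator norms. The symbol $\mathbb E_n$ denotes an average over $n$ indices, $Z$ is a standard normal variable, and $c,C$ are positive constants that may change from line to line.

## 3. Unimodality of the likelihood

**Theorem 1.** *Suppose $n/d^{4/3}\to\infty$ and $ns^4/d$ stays bounded away from $1$. Then w.h.p. the likelihood is unimodal, and EM converges to the MLE, up to sign, from Lebesgue-almost every start.*

**Theorem 2.** *Suppose $n/d^{4/3}\to K\in(0,\infty)$ and $ns^4/d\to0$. Then, with probability bounded away from zero, the likelihood has a local maximum that is not global.*

Theorem 1 rests on two propositions, proved in Sections 5.2 and 5.5. The first covers signals above the spectral threshold of Baik, Ben Arous and Péché [4].

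**Proposition 3.** *If $n/(d\log^2d)\to\infty$ and $\liminf ns^4/d>1$, then w.h.p. the likelihood is unimodal.*

**Proposition 4.** *If $\theta^*=0$ and $n/d^{4/3}\to\infty$, then w.h.p. the likelihood is unimodal.*

Weaker signals reduce to $\theta^*=0$ by a standard second moment calculation, as in [6].

**Lemma 2.** *Let $\mathcal E$ be an event invariant under $Y\mapsto YO$ for orthogonal $O$. If $x=ns^4/d<1$, then*
$$|\mathbb P_{\theta^*}(\mathcal E)-\mathbb P_0(\mathcal E)|^2\le\big((1-x)^{-1/2}-1\big)\,\mathbb P_0(\mathcal E).$$

*Proof.* By invariance, we may give $\theta^*$ a uniformly random direction. Let $\mathcal L$ be the resulting likelihood ratio against $\mathbb P_0$. For independent uniform unit vectors $u,u'$, the even moments of $\langle u,u'\rangle$ are at most those of $Z/\sqrt d$. Hence
$$\mathbb E_0\mathcal L^2=\mathbb E\cosh^n(s^2\langle u,u'\rangle)\le\mathbb E e^{xZ^2/2}=(1-x)^{-1/2}.$$
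Apply Cauchy–Schwarz to $\mathbb E_0(\mathcal L-1)\mathbf 1_{\mathcal E}$. ∎

*Proof of Theorem 1.* Pass to a subsequence on which $ns^4/d$ stays on one side of $1$. Above $1$, use Proposition 3. Below $1$, use Proposition 4 and apply Lemma 2 to the failure of unimodality. Lemma 1 gives the convergence. ∎

Theorem 2 is proved in Section 5.6.

**Remark.** Two cases are left open. Theorem 1 does not cover $ns^4/d\to1$. Theorem 2 concerns the critical scale, and we do not prove that spurious maxima persist when $n=o(d^{4/3})$.

## 4. Initialization strategy

The initializer of [12] is drawn from $N(0,(\hat T_++\frac12)I_d)$, where $\hat T=\mathbb E_n\|y_i\|^2-d$. Its guarantee there requires $s\gtrsim\sqrt{d\log d}$ and uses several draws. Our results give the following at once.

**Corollary 1.** *Under the conditions of Theorem 1 or Proposition 3, let the initializer have a density conditionally on the data. Then w.h.p. a single run of EM converges to the MLE, up to sign.*

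This covers the initializer above. It also covers the method of moments start raised in [12], after an arbitrarily small random perturbation.

**Remark.** Almost surely every nonzero critical point of $F$ is nondegenerate. This follows from Lemma 8, applied to the function $\Phi$ of Section 5.5, since all the laws of $Y$ have the same null sets. The convergence in Corollary 1 is therefore eventually geometric, and the spurious maximum in Theorem 2 attracts an open set of starts. We do not bound the number of iterations or the measure of that open set.

## 5. Appendix

Throughout, $n/(d\log^2d)\to\infty$, so that $\varepsilon\log n\to0$. We often use the bound $\mathbb P(\|X\|>\sqrt k+\sqrt d+x)\le e^{-x^2/2}$ for a standard Gaussian $k\times d$ matrix $X$, and its counterpart for the least singular value. In particular, w.h.p. all fixed points have $r\le s+2$.

### 5.1 Uniform bounds

**Lemma 3.** *Let $s$ be bounded and let $\chi$ be a fixed bounded Lipschitz function. Let $f(y)$ be either*
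$$\langle v,y\rangle^2\tanh^2\langle\theta,y\rangle\qquad\text{or}\qquad r^{-1}\big(\tanh\langle\theta,y\rangle-\langle\theta,y\rangle\big)\chi(\langle v,y\rangle).$$
*Then w.h.p. $\mathbb E_nf-\mathbb Ef=o(r^2+\varepsilon)$, uniformly over $0<r\le s+2$ and unit $u,v$.*

*Proof.* In both cases $\mathbb E|f|^p\le r^4C^pp!$ for $p\ge2$. Bernstein's inequality on an $n^{-3}$-net of $(r,u,v)$ bounds the deviation by $C(r^2\varepsilon\sqrt{\log n}+\varepsilon^2\log n)$. The bound extends off the net because $f$ is $C(1+\|y\|)^3$-Lipschitz in $(r,u,v)$ and $\max_i\|y_i\|=O(\sqrt n)$ w.h.p. ∎

**Lemma 4.** *Let $s\to0$ and $\alpha=s^2+\varepsilon$. W.h.p. all fixed points have $r^2\le C\alpha$. For fixed $K$, w.h.p. and uniformly on $r^2\le K\alpha$,*
$$J_n(\theta)=\Sigma_n-r^2I-2\theta\theta^\top+o(\alpha),\qquad M_n(\theta)=\Sigma_n\theta-r^2\theta+o(\alpha r),$$
$$F(\theta)/n=\tfrac12\theta^\top(\Sigma_n-I)\theta-\tfrac14r^4+o(\alpha^2).$$

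*Proof.* We have $\|\Sigma_n-I\|=O(\alpha)$ w.h.p., and $x\tanh x\le x^2-\frac13x^2\tanh^2x$ for all $x$. A nonzero fixed point has $r^2=\mathbb E_nh_it_i$, and hence $\mathbb E_ng_i^2t_i^2\le C\alpha$. The population value of this average is at least $cr^2$, so Lemma 3 gives $r^2\le C\alpha$.

The mean of $\Sigma_n-J_n(\theta)$ is $r^2I+2\theta\theta^\top+o(r^2)$. Lemma 3 gives the first expansion, and integrating along the ray gives the others. ∎

Define the typical set
$$\mathcal T=\{x\in\mathbb R^n:\ |\mathbb E_nx_i^2-1|\le\varepsilon,\ |\mathbb E_nx_i^4-3|\le\varepsilon,\ \mathbb E_nx_i^6\le16\}.$$

**Lemma 5.** *If $\theta^*=0$, then w.h.p. $\sup_u\operatorname{dist}(Yu,\mathcal T)\le C\sqrt d$. For any $g$ with $\operatorname{dist}(g,\mathcal T)=O(\sqrt d)$ and any $r^2=O(\varepsilon)$,*
$$\|t/r-g\|+\|Wg-g\|+\|I-W\|_F=O(\sqrt d).\tag{1}$$

*Proof.* The function $f=\operatorname{dist}(\cdot,\mathcal T)$ is 1-Lipschitz with Gaussian median zero, so $\mathbb Ef(Yu)=O(1)$. Given $Y(u+u')$, the difference $f(Yu)-f(Yu')$ is an odd 1-Lipschitz function of the independent vector $Y(u-u')$. The increments are therefore sub-Gaussian at scale $\|u-u'\|$. Dudley's bound and Gaussian concentration give the first claim.

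The three expressions inside the norms in (1) are $O(1)$-Lipschitz in $g$. Their entries are at most $r^2|g_i|^3$, $r^2|g_i|^3$ and $r^2g_i^2$ in absolute value. On $\mathcal T$, their norms are therefore $O(r^2\sqrt n)=O(\sqrt d)$. ∎

### 5.2 Signals above the threshold

*Proof of Proposition 3.* Take $\theta^*=se_1$. It suffices to place all stable fixed points, up to sign, in one convex set that omits $0$ and on which $J_n\prec I$. Passing to subsequences leaves three cases.

*Case 1: $s\to0$.* We may assume $s^2/\varepsilon\to\lambda\in(1,\infty]$. Let $\lambda_1\ge\lambda_2$ be the top eigenvalues of $E=(\Sigma_n-I)/\alpha$. We first show that $\lambda_1\ge c$ and $\lambda_1-\lambda_2\ge c$ w.h.p.

Interlacing with the last $d-1$ columns gives $\alpha\lambda_2\le(2+o(1))\varepsilon$. If $\lambda=\infty$, then $\lambda_1\ge E_{11}\to1$, which suffices. Otherwise bidiagonalize $Y$ starting from its first column, as in [7]. The diagonal is distributed as $\|Ye_1\|,\chi_{n-1},\chi_{n-2},\dots$ and the superdiagonal as $\chi_{d-1},\chi_{d-2},\dots$. In this basis, each fixed leading block of $(\Sigma_n-I)/\varepsilon$ converges to the tridiagonal matrix with diagonal $(\lambda,0,0,\dots)$ and off-diagonal entries $1$. Truncations of the test vector $(\lambda^{-j})_j$ give $\alpha\lambda_1\ge(\lambda+1/\lambda-o(1))\varepsilon$, and $\lambda+1/\lambda>2$.

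Now let $v$ be the top eigenvector, and let $\sqrt\alpha\,x$ be a stable fixed point. By Lemma 4, $x$ is bounded and
$$(E-\|x\|^2I)x=o(1),\qquad \lambda_1-\|x\|^2-2\langle x,v\rangle^2\le o(1).$$
The first relation gives $(\lambda_1-\|x\|^2)\langle x,v\rangle=o(1)$. With the second, this forces $\|x\|^2\ge\lambda_1-o(1)$. The spectral gap then gives $x=\pm\sqrt{\lambda_1}\,v+o(1)$. On a small fixed ball of values of $x$ around $\sqrt{\lambda_1}\,v$, Lemma 4 shows that $J_n-I\preceq-c\alpha I$.

*Case 2: $s\to s_0\in(0,\infty)$.* By Lemma 3, $J_n-J$ and $M_n-M$ tend to zero uniformly on $r\le s+2$. Stein's lemma gives, as in [12],
$$M(\theta)=\theta^*\,\mathbb E\tanh\langle\theta,y\rangle+\theta\,\mathbb E\operatorname{sech}^2\langle\theta,y\rangle,\qquad y\sim N(\theta^*,I).$$
So the fixed points of $M$ lie on the line through $\theta^*$. On the positive half of that line, $M$ is strictly concave and fixes $0$ and $\theta^*$. Its fixed points are thus $0$ and $\pm\theta^*$, and its slope at $\theta^*$ is below one. The remaining eigenvalues of $J(\theta^*)$ equal $\mathbb E\operatorname{sech}^2\langle\theta^*,y\rangle<1$, while $\|J(0)\|=1+s^2$.

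Both $\|M(\theta)-\theta\|$ and $\|J(\theta)\|$ are continuous functions of $(s,\theta_1,r)$ that do not depend on $d\ge3$. By compactness, the stable fixed points of $M_n$ are within $o(1)$ of $\pm\theta^*$, where $J_n\prec I$.

*Case 3: $s\to\infty$.* Changing the signs of observations does not affect $F$, so write $y_i=se_1+x_i$, with $x_i$ the rows of a standard Gaussian matrix $X$. W.h.p. $\|X\|\le2\sqrt n$ and $\mathbb E_nx_{i1}^4\le4$. A fixed point $\theta=\theta_1e_1+\theta_\perp$ then satisfies $\|\theta-(\mathbb E_nt_i)\theta^*\|\le2$. Choose its sign so that $b=s\theta_1\ge0$. We have $\mathbb E_n(h_i-b)^2\le4(b/s+2)^2$.

If $b$ is bounded, half of the indices have $h_i$ bounded and $x_{i1}\ge-s/2$, so $(J_n)_{11}\ge cs^2>1$. Stable fixed points therefore have $b\to\infty$. Then $\mathbb E_nt_i\to1$, so they lie in the convex set $\{\theta_1\ge s/2,\ \|\theta_\perp\|\le2\}$.

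On this set, Markov's inequality gives $h_i\ge s^2/8$ for all but $O(n/s^4)$ indices. By a union bound, every submatrix of $X$ with that many rows has squared norm $o(n)$. Hence
$$\|J_n\|\le(s+2)^2\operatorname{sech}^2(s^2/8)+O(s^{-2})+o(1)<1.\qquad∎$$

**From here on, $Y$ has independent standard normal entries.**

### 5.3 The spectral edge

In Sections 5.3 and 5.4, $Y$ has $k$ rows, where $|k-n|\le2$. Let $\zeta\in\mathbb R^k$ and $\eta\in\mathbb R^d$ be independent standard Gaussian vectors. For any penalty $\pi$, we have the Chevet–Gordon comparison
$$\mathbb E\sup_{p,\ \|u\|=1}\big[p^\top Yu-\pi(p)\big]\le\mathbb E\sup_p\big[p^\top\zeta+\|p\|\|\eta\|-\pi(p)\big].\tag{2}$$
Indeed, the increment variances of $p^\top\zeta+\|p\|\eta^\top u$ exceed those of $p^\top Yu$ by $(\|p\|-\|p'\|)^2+2(\|p\|\|p'\|-p^\top p')(1-u^\top u')\ge0$. For Gaussian processes with equal means, this orders the expected suprema [2, Theorem 2.2.3].

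For lower bounds, we reveal $Y$ adaptively, starting from a fixed unit vector $u_1$. Suppose orthonormal $u_1,\dots,u_j\in\mathbb R^d$ and $a_1,\dots,a_{j-1}\in\mathbb R^k$ have been built. Let $P_j$ project onto the orthogonal complement of $a_1,\dots,a_{j-1}$. With a fresh standard Gaussian vector $\zeta_j'$, put
$$\xi_j=P_jYu_j,\qquad \zeta_j=\xi_j+(I-P_j)\zeta_j' .$$
Choose a vector $p_j$ as a function of $\zeta_1,\dots,\zeta_j$, and set $a_j=P_jp_j/\|P_jp_j\|$. Let $\beta_ju_{j+1}$, with $\beta_j>0$, be the component of $Y^\top a_j$ orthogonal to $u_1,\dots,u_j$.

**Lemma 6.** *The $\zeta_j\sim N(0,I_k)$ and $\beta_j\sim\chi_{d-j}$ are all independent. Let $(c_1,\dots,c_T)$ be a unit vector, $c_{T+1}=0$, and $u=\sum c_ju_j$. Then*
$$Yu=\xi+q,\qquad \xi=\sum_{j\le T}c_j\xi_j,\qquad q=\sum_{j\le T}c_{j+1}\beta_ja_j .$$
*Suppose also that $T=O(d^{1/3})$, $\sum c_j^4=O(d^{-1/3})$, and $c_1^2+\sum_{j\le T}(c_{j+1}-c_j')^2=O(d^{-2/3})$ for some numbers $c_j'$. Then*
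$$\mathbb E\big|\|q\|^2-m\big|+\mathbb E\Big\|q-\sqrt m\sum c_j'a_j\Big\|^2=O(d^{1/3}).\tag{3}$$

*Proof.* At each stage, the block of $Y$ orthogonal to the queried left and right vectors is conditionally standard Gaussian. This gives the distributions. Since $Y^\top a_i\in\operatorname{span}(u_1,\dots,u_{i+1})$, we have $Yu_j=\xi_j+\beta_{j-1}a_{j-1}$, with $\beta_0=0$. For (3), use the orthonormality of the $a_j$ together with $\mathbb E\beta_j^2=d-j$, $\operatorname{Var}\beta_j^2\le2d$ and $\mathbb E(\beta_j-\sqrt m)^2=O(1)$. ∎

Let $L=\lceil d^{1/3}\rceil$. The *sine profile* $c_j=c_j'=\sqrt{2/(L+1)}\sin(\pi j/(L+1))$, $j\le L$, meets these conditions.

Call $B=\operatorname{diag}(b_1,\dots,b_k)$ *admissible* if $0<b_i\le C$ and $\|B-I\|_F^2\le Cd$. All bounds below are uniform for a fixed such $C$. On $0<\gamma<1/\|B\|$, consider the convex function
$$f_B(\gamma)=\frac m\gamma+\sum_i\frac{b_i}{1-\gamma b_i}.$$
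Let $\gamma_B$ be its minimizer and $\mu_B$ its minimum. Then
$$\gamma_B^2\sum_i\frac{b_i^2}{(1-\gamma_Bb_i)^2}=m,\qquad \mu_B=\sum_i\frac{b_i}{(1-\gamma_Bb_i)^2}.\tag{4}$$
In particular, $\gamma_B=\varepsilon(1+O(\varepsilon))$ and $\mu_B=n(1+O(\varepsilon))$.

**Lemma 7.** *For admissible $B$, we have $\mathbb E|\lambda_{\max}(Y^\top BY)-\mu_B|=O(\Delta)$. In particular, $\lambda_{\max}(\Sigma_n)=1+(2+o(1))\varepsilon$ w.h.p.*

*Proof.* Write $\gamma=\gamma_B$ and $D=B(I-\gamma B)^{-1}$. Then $\mu_B=\operatorname{tr}D+m/\gamma$, $\operatorname{tr}D^2=m/\gamma^2$, and $d^{1/3}/\gamma\asymp\Delta$. We have
$$\lambda_{\max}=\max_{p,u}\big[2p^\top Yu-p^\top D^{-1}p-\gamma\|p\|^2\big].$$
By (2), $\mathbb E\lambda_{\max}\le\operatorname{tr}D+d/\gamma=\mu_B+O(\Delta)$. It remains to prove $\mathbb E(\mu_B-\lambda_{\max})_+=O(\Delta)$.

Use Lemma 6 with the sine profile and $p_j=D\xi_j$. The choice $p=D\xi$ gives
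$$\lambda_{\max}\ge\xi^\top D\xi+\big(\|q\|^2-\|q-\gamma p\|^2\big)/\gamma .$$
For $i<j$, the vector $\xi_j$ is orthogonal to $p_i$, so $\xi^\top D\xi=\sum c_j^2\,\xi_j^\top D\xi_j$. Each $\xi_j^\top D\xi_j$ has conditional mean $\operatorname{tr}D+O(L)$ and conditional variance $O(n)$. Thus $\mathbb E|\xi^\top D\xi-\operatorname{tr}D|=O(L+\sqrt{n/L})=O(\Delta)$.

Similarly, $\|P_jp_j\|^2$ has conditional mean $m/\gamma^2+O(L)$ and conditional variance $O(n)$, and $\mathbb E\|(I-P_j)p_j\|^2=O(L)$. Hence $\mathbb E\|\sqrt m\,a_j-\gamma p_j\|^2=O(L)$. These vectors are odd in $\zeta_j$, so they are martingale differences. With (3), this gives $\mathbb E\|q-\gamma p\|^2=O(d^{1/3})$. The term $\|q\|^2$ is also controlled by (3). For the last claim, note that $\mu_I=(\sqrt n+\sqrt m)^2$. ∎

### 5.4 Counting local maxima

Write $\det_+H=\det H\cdot\mathbf 1\{H\succ0\}$. For $A\succeq0$ and a standard Gaussian matrix $X$ with $m$ columns, define
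$$\Psi_A(\lambda)=\mathbb E\,{\det}_+(\lambda I_m-X^\top AX).$$
This depends only on the nonzero eigenvalues of $A$, and it is nonincreasing in each. The integrand is jointly log-concave in $(\lambda,X)$, so $\Psi_A$ is log-concave by Prékopa's theorem. Let $\phi$ be the standard Gaussian density on $\mathbb R^k$, and let $\omega_d=|\mathbb S^{m}|(2\pi)^{-m/2}$. The next lemma is a version of the Kac–Rice formula in [15].

**Lemma 8.** *Let $\Phi$ be smooth, with nonvanishing gradient, on an open subset of $\mathbb R^k$. At a point $g$, put $\nu=\nabla\Phi/\|\nabla\Phi\|$, $P=I-\nu\nu^\top$, $\rho=g^\top\nu$ and $S=P(\nabla\nu)P$, and assume $S\succeq0$. Almost surely the critical points of $u\mapsto\Phi(Yu)$ on the unit sphere are nondegenerate. The expected number of local maxima with $Yu$ in a Borel set $\mathcal G$ is*
$$\omega_d\int_{\mathcal G}\Psi_S(\rho)\,\phi(g)\,dg .$$

*Proof.* Choose locally a smooth orthonormal basis $O$ of $u^\perp$, and write $Y=gu^\top+XO^\top$. The point $u$ is critical exactly when $X^\top\nu=0$. The spherical Hessian is then $\|\nabla\Phi\|(X^\top SX-\rho I)$. Critical pairs $(u,Y)$ are thus parametrized by $u$, $g$ and $X\in(\nu^\perp)^m$. For a variation with $du=Oa$,
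$$(dY)u=dg-Xa,\qquad \nu^\top(dY)O=\rho a^\top-(d\nu)^\top X,$$
and $P(dY)O$ equals $P\,dX$ plus terms in $a$. Eliminating $dg$ shows that the map $(u,g,X)\mapsto Y$ has Jacobian $|\det(\rho I-X^\top SX)|$. The density of $Y$ there is $(2\pi)^{-m/2}\phi(g)$ times the standard Gaussian density of $X$ on $(\nu^\perp)^m$. The area formula gives the count, and Sard's theorem gives nondegeneracy. ∎

Define
$$\Theta_A(\lambda,\gamma)=\omega_d\Big(\frac{e\gamma^2}m\Big)^{m/2}\frac{e^{-\gamma\lambda}\,\Psi_A(\lambda)}{\det(I-\gamma A)},\qquad \Theta_B(\lambda)=\Theta_B(\lambda,\gamma_B).$$
We will not evaluate $\Theta$. Instead we bound it using the fact that a generic quadratic form has exactly two local maxima on the sphere.

**Lemma 9.** *(a) Fix $K$. Let $B=B(R)$ be a smooth family of admissible matrices with $\dot B\prec0$, on an interval where $|\mu_B-n|\le K\Delta$. Then*
$$\int\Theta_B(n)\,|\dot\mu_B|\,dR\le(4+o(1))\sqrt{\pi n}.$$
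*(b) For admissible $B$ and $|\lambda-\mu_B|\ge C\Delta$, we have $\Theta_B(\lambda)\le Cd^{1/6}e^{-c|\lambda-\mu_B|/\Delta}$.*

*Proof.* (a) Let $\Phi(z)$ be the value of $R$ at which $z^\top B(R)z=n$. Then $\nu=Bz/\|Bz\|$, $S=PBP/\|Bz\|$ and $\rho=n/\|Bz\|$. There is at most one $R^*$ with $\lambda_{\max}(Y^\top B(R^*)Y)=n$, and the local maxima of $\Phi(Yu)$ are the two corresponding top eigenvectors. By Lemma 8 and the coarea formula, $R^*$ has the sub-probability density
$$\tfrac12\omega_d\int\|Bz\|^{-m}\,\Psi_{PBP}(n)\,|z^\top\dot Bz|\,\delta(z^\top Bz-n)\,\phi(z)\,dz .$$
Substitute $z=(I-\gamma B)^{-1}\zeta$, and put $Q=z^\top Bz$ and $x=\gamma^2\|Bz\|^2/m$. Since $\|\zeta\|^2=\|z\|^2-2\gamma Q+mx$, the density equals
$$\tfrac12\omega_d\Big(\frac{e\gamma^2}m\Big)^{m/2}\frac{e^{-\gamma n}}{\det(I-\gamma B)}\ \mathbb E\Big[\Psi_{PBP}(n)\,e^{\frac m2(x-1-\log x)}\,|z^\top\dot Bz|\,\delta(Q-n)\Big],\tag{5}$$
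where $\zeta$ is standard Gaussian.

Take $\gamma=\gamma_B$. The exponential inside the expectation is at least one, and $\Psi_{PBP}\ge\Psi_B$ by interlacing. Next, $\mathbb E[\zeta_i^2\delta(Q-n)]$ is the density at $n$ of $Q$ with $\zeta_i^2$ replaced by a $\chi^2_3$ variable. This weighted chi-square sum has mean $\mu_B+O(1)=n+o(\sqrt n)$ by (4), and variance $(2+o(1))n$. Its weights are bounded, and at least half of them exceed $1/2$. By Fourier inversion, its density at $n$ is $(1+o(1))/\sqrt{4\pi n}$, uniformly in $i$. Finally, $\dot\mu_B=\sum\dot b_i(1-\gamma b_i)^{-2}$. So (5) is at least $(1-o(1))\Theta_B(n)|\dot\mu_B|/(4\sqrt{\pi n})$, and its integral is at most one.

(b) Apply (a) to the family $nB/R$. Since $\Theta_{nB/R}(n)=\Theta_B(R)$, for every fixed $K$ we eventually have
$$\int_{|\lambda-\mu_B|\le K\Delta}\Theta_B(\lambda)\,d\lambda\le8\sqrt n.\tag{6}$$

For a lower bound, let $B^+=\operatorname{diag}(B,\|B\|)$. Then $\mu_{B^+}=\mu_B+O(1)$, and $\Psi_{PB^+P}\le\Psi_B$ by interlacing. Apply (5) to the family $nB^+/R$ and rescale. The density of $\lambda_{\max}(Y^\top B^+Y)$ at $\lambda=\mu_B+O(\Delta)$ is then at most
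$$C\,\Theta_B(\lambda)\ \mathbb E\big[e^{\frac m2(x-1-\log x)}\delta(Q-\lambda)\big],$$
where $Q$ and $x$ are formed from $B^+$ and $\gamma_B$.

Integrate out $\|\zeta\|$, using that $y$ times the chi-square density at $y$ is $O(\sqrt n)$. The expectation is at most $Cn^{-1/2}\,\mathbb E e^{\frac m2(\hat x-1-\log\hat x)}$, where $\hat x=\lambda x/Q\le C$. Chernoff bounds for $x$ and $Q$ give
$$\mathbb P(|\log\hat x|>a)\le Ce^{-cn\min(a,a^2)}.$$
Also $\hat x-1-\log\hat x\le C\min(|\log\hat x|,\log^2\hat x)$. As $m=o(n)$, the last expectation is bounded. So the density is at most $C\Theta_B(\lambda)/\sqrt n$.

By Lemma 7, half of the probability lies within $C\Delta$ of $\mu_B$. Hence $\Theta_B(\lambda_0)\ge c\sqrt n/\Delta=cd^{1/6}$ for some $\lambda_0$ in that window. By (6), on each side of $\mu_B$ there is a point at distance between $K\Delta/2$ and $K\Delta$ where $\Theta_B\le16d^{1/6}/K$. For a large constant $K$, this is at most $\Theta_B(\lambda_0)/2$. Log-concavity of $\Theta_B$ gives the stated decay beyond these two points. ∎

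### 5.5 Unimodality without signal

*Proof of Proposition 4.*

*Step 1: reduction to a count.* For $\|g\|^2>n$, the equation $g^\top\tanh(rg)=nr$ has a unique positive root $r=r(g)$. It is the nondegenerate maximizer in
$$\Phi(g)=\max_{r\ge0}\Big[\sum_i\log\cosh(rg_i)-\tfrac n2r^2\Big],$$
and $\nabla\Phi=rt$. Define
$$\mathcal G_K=\{g:\ \operatorname{dist}(g,\mathcal T)<K\sqrt d,\ \ \|g\|^2>n(1+\varepsilon/K)\}.$$
By Lemmas 4 and 7, w.h.p. every stable fixed point has $3r^2\ge(2-o(1))\varepsilon$ and $\|g\|^2/n=1+r^2+o(\varepsilon)$. With Lemma 5, it has $g\in\mathcal G_K$ for a fixed large $K$. Its direction is a critical point of $\Phi(Yu)$ with negative semidefinite Hessian, hence almost surely a local maximum.

Let $N$ count the local maxima of $\Phi(Yu)$ with $Yu\in\mathcal G_K$. Then $N$ is even, and $N\ge2$ w.h.p. It therefore suffices to prove
$$\mathbb EN\le2+o(1).$$

*Step 2: estimates on $\mathcal G_K$.* These hold for any fixed $K$. Let $\psi(x)$ be $x^2-x\tanh x$ or $x\tanh x-x^2\operatorname{sech}^2x$. Then $\psi(x)=ax^4+O(x^6)$, with $a=\frac13$ or $a=\frac23$ respectively. Also $|\psi(x+y)-\psi(x)|\le C(|x|^3|y|+y^2)$. Comparing $g$ with a nearby point of $\mathcal T$ gives
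$$\sum_i\psi(h_i)=3anr^4+O(nr^4\varepsilon+nr^6+r^2d).$$
At $r=r(g)$, the two sums equal $r^2(\|g\|^2-n)$ and $r^2(n-g^\top Wg)$. The first sum divided by $r^2$ increases with $r$, and $\|g\|^2-n\asymp n\varepsilon$. It follows that
$$r^2\asymp\varepsilon,\qquad \|g\|^2=n(1+r^2)+O(d),\qquad n-g^\top Wg=2nr^2(1+O(\varepsilon)).\tag{7}$$
Implicit differentiation and (1) give
$$\nabla r=\frac{t+rWg}{n-g^\top Wg}=\frac{g/\|g\|+O(\varepsilon)}{r\sqrt n},\qquad \nabla(t/r)=W+\frac{(Wg-t/r)\nabla r^\top}{r}=O(1).\tag{8}$$
Here $\nu=t/\|t\|$, so $\nabla\nu=O(n^{-1/2})$. Put $\gamma=\sqrt m/\|t/r\|$. Then $\sqrt m\,\rho=\gamma n$ and $\sqrt m\,S=\gamma A$, where
$$A=PWP+\frac{(PWg)(PWg)^\top}{n-g^\top Wg}.$$
Since $PWg=P(Wg-t/r)$, the second term has norm $O(\varepsilon)$.

Let $B$ be $W$ with its largest entry deleted. It is admissible by (1). By interlacing, the ordered eigenvalues of $A$ dominate those of $B$, and the traces differ by $O(1)$. Hence
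$$\Theta_A(n,\gamma)\le(1+O(\varepsilon))\,\Theta_B(n,\gamma).\tag{9}$$

*Step 3: a change of variables.* Put
$$\xi=g-\sqrt m\,\nu=g-\gamma t/r.$$
This is the cavity field of statistical physics. On $\mathcal G_{4K}$, the map $g\mapsto\xi$ has derivative $I+O(\varepsilon)$ and Jacobian $\det(I-\gamma A)$.

The map is injective on $\mathcal G_{2K}$. Indeed, $\nu=\xi/\|\xi\|+O(\varepsilon)$, so two preimages of $\xi$ are $O(\varepsilon\sqrt d)$ apart. The segment between them lies in $\mathcal G_{4K}$, so they coincide. The derivative bound also shows that $\xi(\mathcal G_{2K})$ contains the $(\log d)$-neighborhood of $\xi(\mathcal G_K)$.

Since $\|\xi\|^2=\|g\|^2-2\gamma n+m$, Lemma 8 becomes
$$\mathbb EN=\int_{\xi(\mathcal G_K)}\Theta_A(n,\gamma)\,\phi(\xi)\,d\xi.\tag{10}$$

*Step 4: replacing $\gamma$ by $\gamma_B$.* Write $R=\|\xi\|$ and $\mu=\mu_B$. From $g^\top t/r=n$, (1) and (7), we get $\|t/r\|^2=n(1-r^2)+O(d)$. Also $\operatorname{tr}B^j=n(1-jr^2)+O(d)$ for $j=1,2,3$. Substituting into the definition of $\gamma$ and into (4),
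$$\gamma=\varepsilon\big(1+\tfrac12r^2+O(\varepsilon^2)\big),\qquad \gamma_B=\varepsilon\big(1+r^2-\varepsilon+O(\varepsilon^2)\big),\qquad \mu=n(1-r^2+2\varepsilon)+O(d).$$
Consequently,
$$\frac\gamma{\gamma_B}-1=\frac{\mu-n}{2n}+O(\varepsilon^2),\qquad \mu-n=n-R^2+O(d).\tag{11}$$
Now $\partial_\gamma\log\Theta_B(n,\gamma)=f_B(\gamma)-n$, and $f_B''=O(d/\varepsilon^3)$ between $\gamma$ and $\gamma_B$. Using (11) and $\mu-n=O(n\varepsilon)$,
$$\log\frac{\Theta_B(n,\gamma)}{\Theta_B(n)}\le|\gamma-\gamma_B||\mu-n|+Cd\Big|\frac\gamma{\gamma_B}-1\Big|^3\le C\Big(\frac{\varepsilon(\mu-n)^2}n+\varepsilon^3|\mu-n|+d\varepsilon^6\Big).$$
By (11), either $|\mu-n|\le Cd$ or $|\mu-n|\le2|R^2-n|$. The first term on the right is thus $O(\varepsilon^3|\mu-n|+\varepsilon(R-\sqrt n)^2)$. Since $\varepsilon^3\Delta\le\tau$ and $d\varepsilon^6\le\tau^3$,
$$\Theta_B(n,\gamma)\le\Theta_B(n)\exp\Big\{C\Big(\tau\frac{|\mu-n|}\Delta+\varepsilon(R-\sqrt n)^2+\tau^3\Big)\Big\}.\tag{12}$$
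This is where the scale $d^{4/3}$ enters.

*Step 5: integration along rays.* Fix a direction for $\xi$ whose coordinates are nonzero and have distinct absolute values. Cut the ray into intervals of length $\log d$, one of them centered at $R=\sqrt n$. An interval that meets $\xi(\mathcal G_K)$ lies in $\xi(\mathcal G_{2K})$. Along it, let a dot denote $d/dR$.

We have $\dot g=g/\|g\|+O(\varepsilon)$. By (8), $\dot r/r=(1+O(\varepsilon))/(r^2\sqrt n)$ and $\dot\gamma=O(\varepsilon/\sqrt n)$. Differentiating $r\xi_i=h_i-\gamma t_i$ gives
$$(1-\gamma w_i)\dot h_i=(\dot r/r+1/R)(h_i-\gamma t_i)+\dot\gamma t_i .$$
So $\dot h_i=(1+O(\varepsilon))h_i/(r^2\sqrt n)$, uniformly in $i$. Thus every $\dot w_i=-2w_it_i\dot h_i$ is negative, and
$$\sum_i|\dot w_i|=(2+o(1))\langle Wg,t/r\rangle/\sqrt n=(2+o(1))\sqrt n .$$
The deleted entry is the one with the least $|\xi_i|$. Its index is constant along the ray, and it contributes $O(n^{-1/2})$ to this sum. Hence $\dot B\prec0$ and $|\dot\mu|=(2+o(1))\sqrt n$.

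Apply Lemma 9(a) where $|\mu-n|\le K'\Delta$, and Lemma 9(b) elsewhere. Since $\tau\to0$, on each interval
$$\int\Theta_B(n)\,e^{C\tau|\mu-n|/\Delta}\,dR\le2\sqrt\pi+o(1)+Ce^{-cK'} .$$
As $K'$ is arbitrary, the integral is at most $2\sqrt\pi+o(1)$.

Under $\phi$, the radius $R$ has the $\chi_n$ density. This density has maximum $(1+o(1))/\sqrt\pi$, attained at $\sqrt{n-1}$, and its logarithm has second derivative at most $-1$. Its product with $e^{C\varepsilon(R-\sqrt n)^2}$ is therefore at most $(1+o(1))\pi^{-1/2}e^{-(R-\sqrt n)^2/4}$. By (9), (10) and (12), the central interval contributes at most $2+o(1)$. All the other intervals together contribute $o(1)$. These bounds are uniform in the direction, so $\mathbb EN\le2+o(1)$. ∎

### 5.6 Spurious maxima at the critical scale

Here $n\asymp d^{4/3}$, so $\varepsilon\asymp d^{-1/6}$ and $n\varepsilon^6\asymp\varepsilon^2\sqrt n\asymp d^{1/3}$. We first construct two distant points that are nearly optimal. We then raise the likelihood at both by a change in the data that has bounded $\chi^2$-divergence. Let $V=\max_{\|\theta\|\le1}F(\theta)$.

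**Lemma 10.** *There are orthonormal vectors $v_1,v_2$ depending only on $Y^\top Y$, a number $r_0$ with $r_0^2=2\varepsilon+O(\varepsilon^2)$, and random unit vectors $u^{(1)},u^{(2)}$ such that, for $k=1,2$,*
$$\langle u^{(k)},v_k\rangle^2\ge0.9,\qquad \langle u^{(k)},v_{3-k}\rangle=0,\qquad \mathbb E\big[V-F(r_0u^{(k)})\big]=O(d^{1/3}).$$

*Proof.* Let $H$ be the convex conjugate of $\log\cosh$. Put $\gamma=\varepsilon+\varepsilon^2$ and
$$\ell(x)=\max_{|t|\le1}\big[tx+\tfrac\gamma2t^2-H(t)\big].$$
Then $\ell'=\tanh(x+\gamma\ell')$. So $\ell''$ lies in $(0,2]$ and decreases in $|x|$, and
$$\ell'(x)=\frac x{1-\gamma}-\frac{x^3}{3(1-\gamma)^4}+O(|x|^5).$$
Define $r_0$ by $\mathbb E\ell''(r_0Z)=1/(1+\varepsilon)$. By Stein's lemma, the left side equals $\mathbb E[Z\ell'(r_0Z)]/r_0$. Hence $r_0^2=2\varepsilon+O(\varepsilon^2)$, and with $\kappa=2\varepsilon/3$,
$$\gamma\ell'(r_0z)/r_0=\varepsilon\big(z-\kappa(z^3-3z)\big)+O\big(\varepsilon^3(1+|z|^5)\big).\tag{13}$$
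We compare both $V$ and $F(r_0u^{(k)})$ with
$$F^*=n\,\mathbb E\ell(r_0Z)+\frac{r_0^2m}{2\gamma}-\frac{nr_0^2}2 .$$

*Upper bound.* Write
$$F(ru)=\max_{t\in[-1,1]^n}\Big[rt^\top Yu-\sum_iH(t_i)\Big]-\tfrac n2r^2.\tag{14}$$
Apply (2) with $p=rt$, and use $r\|t\|\|\eta\|\le\gamma\|t\|^2/2+r^2\|\eta\|^2/(2\gamma)$. This gives $\mathbb EV\le\mathbb E\max_{0\le x\le1}\Xi(x)$, where
$$\Xi(x)=\sum_i\ell(\sqrt x\,\zeta_i)+\frac{x\|\eta\|^2}{2\gamma}-\frac{nx}2 .$$
Every summand is concave in $x$. Those with $1\le|\zeta_i|\le2$ have second derivative at most $-c$. So $\Xi''\le-cn$ on $[0,1]$, except with probability $e^{-cn}$. By the choice of $r_0$, the slope $\Xi'(r_0^2)$ has mean $1/(2\gamma)$ and variance $O(n)$. Hence $\mathbb EV\le\mathbb E\,\Xi(r_0^2)+O(1)=F^*+O(1)$.

*Construction.* Fix $k$ and use Lemma 6. Let $j_0=2L+1$, $L'=\lceil1/(30\varepsilon^2)\rceil$ and $T=j_0+L'$. On the block $(k-1)L<j\le kL$, let $c_j$ be $\sqrt b$ times the sine profile. Set $c_j=0$ for the other $j\le j_0$, and
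$$c_{j_0+i}=\sqrt6\,\kappa\,b^{3/2}\big(1-(i-1)/L'\big),\qquad 1\le i\le L'.$$
Choose $b\in[0.9,1]$ so that $\sum c_j^2=1$, which is possible because $6\kappa^2L'<0.1$. Let $c_j'=c_j$, except that $c_{j_0}'=c_{j_0+1}$. The conditions for (3) hold.

Write $S_j=\sum_{i\le j}c_i\zeta_i$ and $b_j=\sum_{i\le j}c_i^2$. With products taken coordinatewise, choose
$$p_j=\begin{cases}\zeta_j,&j<j_0,\\ -(S_j^3-3bS_j)/\sqrt{6b^3},&j=j_0,\\ \zeta_j-3\kappa(S_{j-1}^2-b_{j-1})\zeta_j,&j>j_0.\end{cases}$$
The first $2L$ steps are ordinary bidiagonalization. So $u_1,\dots,u_{2L}$ arise by Gram–Schmidt from the vectors $(Y^\top Y)^ju_1$, and they depend only on $Y^\top Y$. Let $v_k$ be their combination with the sine profile on block $k$, and let $u^{(k)}=\sum c_ju_j$. The two conditions on inner products hold.

*Lower bound.* Insert $Yu^{(k)}=\xi+q$ and $t=\ell'(r_0\xi)$ into (14). This gives
$$F(r_0u^{(k)})\ge\sum_i\ell\big(r_0(\xi)_i\big)+\frac{r_0^2}{2\gamma}\Big(\|q\|^2-\|q-\gamma t/r_0\|^2\Big)-\frac{nr_0^2}2,\tag{15}$$
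where $(\xi)_i$ is the $i$th coordinate of $\xi$.

For the first term, put $\ell_j(x)=\mathbb E\ell\big(r_0(x+\sqrt{1-b_j}\,Z)\big)$, so that $0\le\ell_j''\le2r_0^2$. Given the past, $\xi_j$ and $\zeta_j-\xi_j$ are independent and centered, and $\mathbb E\|\zeta_j-\xi_j\|^2=j-1$. Consider the expected sum of $\ell_j$ over the coordinates of $\sum_{i\le j}c_i\xi_i$. It would be unchanged at step $j$ if $\xi_j$ were replaced by $\zeta_j$. By Taylor's formula, it therefore drops by at most $r_0^2c_j^2T$. So the first term of (15) has mean at least $n\mathbb E\ell(r_0Z)-r_0^2T$.

Since $r_0^2/\gamma=O(1)$, and in view of (3), it remains to show
$$\mathbb E\Big\|\sqrt m\sum c_j'a_j-\gamma t/r_0\Big\|^2=O(d^{1/3}).$$
We do so by three approximations, each with mean square error $O(d^{1/3})$.

First, $\sqrt m\sum c_j'a_j$ is close to $\varepsilon\sum c_j'p_j$. We have
$$\|a_j-p_j/\sqrt n\|\le2\|(I-P_j)p_j\|/\sqrt n+\big|1-\|p_j\|^2/n\big| .$$
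The coordinates of $p_j$ are i.i.d., with second moment $1+O(\varepsilon^2)$ and bounded fourth moment. Also $\mathbb E\|(I-P_j)p_j\|^2=O(T)$. For $j\ne j_0$, this follows by conditioning on the past, since $\kappa\log n\to0$. For $j=j_0$, the range of $I-P_j$ is spanned by $S_{j_0}$ and $2L-1$ Gaussian vectors independent of it, and the coordinates of $p_{j_0}$ and $S_{j_0}$ are uncorrelated. Thus $\mathbb E\|a_j-p_j/\sqrt n\|^2=O(\varepsilon^4)$. For $j\ne j_0$ these vectors are odd in $\zeta_j$, hence martingale differences. The total error is $O(m\varepsilon^4)$.

Second, $\varepsilon\sum c_j'p_j$ is close to $\varepsilon\big(S_T-\kappa(S_T^3-3S_T)\big)$. Indeed, the increment of $S_j^3-3b_jS_j$ at step $j$ is
$$3(S_{j-1}^2-b_{j-1})c_j\zeta_j+3c_j^2S_{j-1}(\zeta_j^2-1)+c_j^3(\zeta_j^3-3\zeta_j).$$
For $j>j_0$, the first term is the one built into $p_j$, and the other two are martingale differences. The error is $O(n\varepsilon^2\kappa^2\sum c_j^4)=O(n\varepsilon^6)$.

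Third, this last vector is close to $\gamma t/r_0$. This follows from (13), because $S_T\sim N(0,I_n)$, $\ell'$ is 2-Lipschitz, and $\mathbb E\|\xi-S_T\|^2\le T$.

Therefore $\mathbb EF(r_0u^{(k)})\ge F^*-O(d^{1/3})$. ∎

*Proof of Theorem 2.* By Lemma 2 we may take $\theta^*=0$. By Lemma 1, it suffices to find two distinct pairs of local maxima with probability bounded away from zero.

*The change of measure.* The frame $U=Y(Y^\top Y)^{-1/2}$ is uniformly distributed and independent of $Y^\top Y$. Let $E=(Uv_1,Uv_2)$. Multiply $E$ on the right by the square root of an independent $2\times2$ Wishart matrix with $n$ degrees of freedom. The result is a standard Gaussian $n\times2$ matrix $z=(z_1,z_2)$. It has polar factor $E$ and is independent of $Y^\top Y$. Moreover $\|z_k-Yv_k\|=O_P(\sqrt d)$.

Fix a smooth, odd, compactly supported $\chi$ with $\mathbb EZ\chi(Z)=0$ and $\mathbb EZ^3\chi(Z)=-3$. For a large constant $\Lambda$, let $z'=z+\Lambda\chi(z)/\sqrt n$, and let $E'$ be its polar factor. Since $z'^\top z'=z^\top z+O_P(1)$,
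$$E'-E=\Lambda\chi(z)/n+O_P(1/n).$$
Composing two plane rotations gives an orthogonal matrix $O=O(z)$ with $OE=E'$ and $O-I=O_P(n^{-1/2})$, acting as the identity on $\operatorname{span}(z,\chi(z))^\perp$. Put $Y'=OY$.

Given $z'$ and $Y^\top Y$, the frame $OU$ is uniform subject to $(OUv_1,OUv_2)=E'$. So the likelihood ratio of $(z',Y')$ to $(z,Y)$ is that of $z'$ to $z$. For each of the $2n$ entries, this ratio is $1+O(n^{-1/2})$ uniformly, and so has second moment $1+O(1/n)$. By Cauchy–Schwarz, for any event $\mathcal E$,
$$\mathbb P(Y\in\mathcal E)\ge c(\Lambda)\,\mathbb P(Y'\in\mathcal E)^2.\tag{16}$$

*Its effect on the likelihood.* Let $F'$ be the log likelihood of $Y'$, and write $x_k=\langle u,v_k\rangle$. The following estimates are uniform over unit $u$ and $r^2\le3\varepsilon$.

We have $E^\top g=\sqrt n\,(x_1,x_2)^\top+O_P(\sqrt d)$. Given $z$, the vector $g-EE^\top g$ lies in a uniformly random $(d-2)$-dimensional subspace of $\operatorname{span}(z)^\perp$. Its projection on $\operatorname{span}(z,\chi(z))$ is thus $O_P(\sqrt d)$. Hence
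$$Og-g=\frac\Lambda{\sqrt n}\sum_kx_k\chi(z_k)+O_P(\varepsilon).$$
Since $\|Og\|=\|g\|$, a Taylor expansion of $\log\cosh x-x^2/2$ gives
$$F'(\theta)-F(\theta)=r^2\langle t/r-g,\ Og-g\rangle+O_P(r^2).$$
By Lemmas 5 and 3 and the choice of $\chi$,
$$\langle t/r-g,\chi(z_k)\rangle=\langle t/r-g,\chi(Yv_k)\rangle+O_P(d)=nr^2x_k^3+o_P(n\varepsilon).$$
Combining these with (1),
$$F'(\theta)-F(\theta)=\Lambda\sqrt n\,r^4(x_1^4+x_2^4)+o_P(\varepsilon^2\sqrt n).\tag{17}$$

*Two separate maxima.* For $k=1,2$, consider the compact set
$$\mathcal A_k=\{\theta:\ 1.9\varepsilon\le r^2\le2.1\varepsilon,\ \ |x_k|\ge|x_{3-k}|\}.$$
By Lemma 10 and Markov's inequality, with probability at least $3/4$ both values $F(r_0u^{(k)})$ exceed $V-C\varepsilon^2\sqrt n$. Here $C$ does not depend on $\Lambda$. On this event, (17) gives
$$F'(r_0u^{(k)})\ge V+\big(3.24\Lambda-C-o_P(1)\big)\varepsilon^2\sqrt n .$$

Now consider the boundary of $\mathcal A_k$. Where $|x_1|=|x_2|$, we have $x_1^4+x_2^4\le\frac12$, so
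$$F'\le V+\big(2.21\Lambda+o_P(1)\big)\varepsilon^2\sqrt n .$$
Where $r^2$ equals $1.9\varepsilon$ or $2.1\varepsilon$, we have $F'\le V-cd$ w.h.p. This is because Lemmas 4 and 7 give $F\le m-\frac n4(r^2-2\varepsilon)^2+o(d)$ and $V\ge m-o(d)$.

Take $\Lambda=C+1$. With probability at least $1/2$, the maximum of $F'$ over each $\mathcal A_k$ is then attained in its interior. The two interiors are disjoint, and each is symmetric under $\theta\mapsto-\theta$. So $F'$ has two distinct pairs of local maxima. By (16), the same holds for $F$ with probability at least $c(\Lambda)/4$. ∎
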